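# Structure exploiting optimization algorithms with a universal convergence rate: A dissipativity approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex objective functions made up of a known quadratic term and an unknown term that is separable in known, linearly independent coordinates. On this class, linear algorithms need on the order of $\sqrt\kappa$ gradient evaluations per digit of accuracy, where $\kappa$ is the condition number left after preconditioning. We show that a nonlinear algorithm needs only a bounded number. Its convergence rate is an absolute constant below one, independent of the condition number, the dimension and the coupling. Under bounded gradient errors it keeps this rate and reaches the smallest residual error that any algorithm can guarantee. The proof replaces each unknown scalar nonlinearity by a sampled surrogate that satisfies an exponentially weighted dissipation inequality.

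## 1 Introduction

Many gradient-based algorithms are linear systems in feedback with the gradient of the objective function, which makes them accessible to robust control theory [10, 12]. For smooth strongly convex functions with condition number $\kappa$, this view has produced the Triple Momentum Method with rate $1-1/\sqrt\kappa$ [17]. No deterministic first-order method is faster in high dimension [6], so a substantial improvement has to come from further knowledge about the objective function. Michalowsky, Scherer and Ebenbauer [12, Section 6] considered two kinds of such knowledge. One is a diagonal Hessian. The other is a gradient of the form $H_1z+T^\top\nabla H_2(Tz)$ with known $H_1$ and $T$, as found in barrier-based model predictive control [7]. They designed linear algorithms for these classes numerically and obtained considerably better rates. Later synthesis methods [13, 16] also search over linear algorithms. This leaves open how much the structure itself is worth: if $H_2$ has a diagonal Hessian and any algorithm is admitted, must the rate still tend to one as the conditioning deteriorates?

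We show that it need not, provided that $T$ has full row rank, as it does in the example of [12]. Without coupling this is clear, because one can run bisection in all coordinates at once. With coupling, a partial derivative no longer tells on which side the minimizer lies, and an error in one coordinate can displace all the others. We therefore construct a refinement scheme for a single scalar function that is *dissipative* in the sense of Willems [18]. Any number of copies can then be interconnected through any known strongly monotone coupling without loss of rate. Dissipativity is an established tool for analyzing algorithms [9]. Here it serves as the design specification for the sampling.

The closest earlier results belong to separable convex programming, where adaptively refined piecewise linear models are classical [11]. For $q$ variables and linear constraints, Hochbaum and Shanthikumar [8] halve the mesh size in every stage, using a number of samples per variable proportional to $q$ times the largest subdeterminant of the constraint matrix. Chubanov [3] gave a polynomial algorithm that needs no bound on subdeterminants. Dong, Jiang, Lee, Padmanabhan and Ye [5] minimize sums of low-dimensional functions with $O(q\log(q/\varepsilon))$ queries to single components, where $q$ is the total dimension, but they issue these queries one after another. Interior point methods take on the order of $\sqrt q$ iterations, see the discussion in [5]. In our setting a gradient evaluation supplies one sample of every component, so the number of rounds is what counts. We are not aware of an earlier bound on the rounds per digit that is free of both $q$ and $\kappa$.

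Our results are the following. We establish the dissipation inequality (Lemma 2) and an interconnection theorem (Theorem 1). From these we obtain an algorithm that reaches relative accuracy $\varepsilon$ with $O(\log(q\kappa/\varepsilon))$ gradient evaluations (Theorem 2) and has the exact minimax residual error under bounded gradient errors (Theorem 3). We extend it to nonsmooth functions and arbitrary known convex constraints (Corollary 1). Finally, we show that the cost per digit is optimal up to a constant factor (Theorem 4) and that the rank condition cannot be dropped (Theorem 5). Throughout, we count gradient evaluations and not arithmetic operations.

## 2 Preliminaries

### 2.1 Notation

For $P\succ0$ let $\|z\|_P=\sqrt{z^\top Pz}$. The rows of $T\in\mathbb R^{q\times p}$ are $t_1^\top,\dots,t_q^\top$ and are assumed to be nonzero. We write $\partial g$ for the subdifferential of a convex function $g$, and $\psi(x-)$, $\psi(x+)$ for one-sided limits. By convention, $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. The projection of a number onto a closed interval is the nearest point of that interval.

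### 2.2 The class of objective functions

We combine the parametrized objective functions of [12] with the class of functions with diagonal Hessian, called $\mathcal S^{\text{n-rep}}_{m,L}$ there.

**Definition 1 (Class $\mathcal H$).** Let $H_1\succ0$, $T\in\mathbb R^{q\times p}$ and $L>m>0$ be given. The class $\mathcal H$ consists of all functions
$$H(z)=\tfrac12z^\top H_1z+\sum_{i=1}^qh_i(t_i^\top z),\qquad h_i\in\mathcal C^2(\mathbb R),\quad m\le h_i''\le L .$$

We denote the minimizer of $H$ by $z^\star$ and set
$$P=H_1+mT^\top T,\qquad \kappa=\lambda_{\max}\big(P^{-1}(H_1+LT^\top T)\big).$$
Then $1<\kappa\le L/m$ and $P\preceq\nabla^2H\preceq\kappa P$. Thus $\kappa$ is the condition number that remains when the known part is used as a preconditioner. Since $(L-m)t_it_i^\top\preceq(\kappa-1)P$, we also have
$$(L-m)\|t_i\|_{P^{-1}}^2\le\kappa-1. \tag{1}$$

## 3 Problem formulation

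An *algorithm* is a deterministic procedure that is given $H_1,T,m,L$ and a starting point $z_0$. It evaluates $\nabla H$ at adaptively chosen points and returns an estimate $\hat z_N$ after $N$ evaluations.

**Definition 2 (Rate).** An algorithm has *rate* $\rho$ on $\mathcal H$ if there is an $\eta>0$ such that
$$\|\hat z_N-z^\star\|_P\le\eta\rho^N\|z_0-z^\star\|_P$$
for all $H\in\mathcal H$, $z_0$ and $N$. The infimum of all achievable rates is denoted by $\rho_{\rm opt}$.

As in the notion of robust exponential stability used in [12], $\eta$ must not depend on $H$. Local superlinear convergence on individual functions therefore has no bearing on $\rho_{\rm opt}$.

We call an algorithm *linear* if its evaluation points and estimates are affine functions of the gradients received so far, with coefficients that do not depend on $H$. This covers the algorithms
$$\xi_{k+1}=A\xi_k+B\nabla H(C\xi_k),\qquad \hat z_k=D\xi_k$$
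of [12], of any order and with full matrices, as well as their time-varying versions.

**Proposition 1.** *No linear algorithm has a rate below $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ on $\mathcal H$.*

The proof in Section A.2.1 is the polynomial argument of Arjevani and Shamir [1], applied to $\mathcal H$. The Triple Momentum Method in the coordinates $P^{1/2}z$ has rate $1-1/\sqrt\kappa$ and makes no use of separability. Hence, for large $\kappa$, separability saves a linear algorithm at most a factor of about two. Our goal is a bound on $\rho_{\rm opt}$ that stays away from one for all data.

## 4 Reformulation as a dissipative interconnection

### 4.1 Problem reformulation

Let $g_i(s)=h_i(s)-\frac m2s^2$ and $F(z)=Pz$. The minimizer is characterized by
$$-T^\top y\in F(z),\qquad y_i\in\partial g_i(t_i^\top z),\quad i=1,\dots,q. \tag{2}$$
In this section we admit arbitrary convex functions $g_i:\mathbb R\to\mathbb R$, an arbitrary matrix $T$, and any known maximal monotone operator $F$ with
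$$(f-f')^\top(z-z')\ge\|z-z'\|_P^2\qquad\text{for } f\in F(z),\ f'\in F(z'), \tag{3}$$
for some $P\succ0$. We shall solve (2) repeatedly, with each $\partial g_i$ replaced by a surrogate built from samples. This takes three steps.

- **(S1)** Keep the samples graded around a moving point, using a bounded number of new samples in *every* iteration (Lemma 1).
- **(S2)** Turn the samples into a surrogate that satisfies a dissipation inequality (Lemma 2).
- **(S3)** Interconnect the surrogates with $F$ (Theorem 1).

An amortized bound would not be enough in (S1), because an iteration is as expensive as its most expensive coordinate.

### 4.2 Graded samples

Fix one convex function $g$ and an interval $\mathcal I=[x_0-R,x_0+R]$ with $R>0$. Sampling a point $a\in\mathbb R$ yields some $v(a)\in\partial g(a)$. A point that is sampled again keeps its first value. For integers $j\ge0$ define the radii and the *windows*
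$$r_j=4^{-j}R,\qquad W_j(c)=\{c+i\,r_j/6 : i\in\mathbb Z,\ |i|\le40\}.$$
Each window has 81 points.

The state of the scheme consists of the set $X$ of sampled points, a center $c\in\mathcal I$, an integer depth $J\ge0$, a number $\bar y$, and counters $n_0,n_1,\dots$. Initially
$$X=W_0(x_0),\qquad c=x_0,\qquad J=0,\qquad \bar y=v(x_0),$$
and all counters are zero. With the state we associate the functions
$$d(x)=\max\{r_J,|x-c|\}\quad(x\in\mathbb R),$$
$$\ell(x)=\max\{j\le J:|x-c|\le4r_j\}\quad(x\in\mathcal I).$$
The function $d$ is 1-Lipschitz. The *level* $\ell(x)$ is well defined because $j=0$ is always admissible. Moreover,
$$r_{\ell(x)}\le d(x), \tag{4}$$
since either $\ell(x)=J$ or $|x-c|>4r_{\ell(x)+1}=r_{\ell(x)}$.

An *update* with a pair $(x,y)\in\mathbb R^2$ consists of the following operations, where a superscript $+$ marks the new state.

- **(U1)** Let $c^+$ be the projection of $x$ onto $\mathcal I$, and call $l=\ell(c^+)$ the level of the update. Set $J^+=l+2$ and $\bar y^+=y$.
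- **(U2)** Sample $W_l(c^+)$, $W_{l+1}(c^+)$ and $W_{l+2}(c^+)$.
- **(U3)** Increase $n_l$ by one and write it as $2^{\nu-1}$ times an odd number. If $\nu\le l$, sample $W_{l-\nu}(c^+)$.

An update takes at most $4\cdot81=324$ samples. Step (U2) zooms in at the new center. Step (U3) prevents many small moves from carrying the center out of the coarse windows. It spreads their renewal over time, much as redundant counters spread carries [4].

**Lemma 1 (Grading).** *After any finite sequence of updates, and for every $x\in\mathcal I$, there are $a,b\in X$ with*
$$x-\tfrac16d(x)\le a<x<b\le x+\tfrac16d(x).$$

The proof is in Section A.2.2.

### 4.3 A dissipative surrogate

By monotonicity, the samples bound $\partial g$ from below and from above. We weaken these bounds by a horizontal margin and define
$$\underline v(x)=\max\{v(a):a\in X,\ a+\tfrac1{15}d(a)\le x\},$$
$$\overline v(x)=\min\{v(a):a\in X,\ a-\tfrac1{15}d(a)\ge x\}.$$
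Both functions are nondecreasing, and $\underline v\le\overline v$. Let $\psi(x)$ be the projection of $\bar y$ onto $[\underline v(x),\overline v(x)]$. The *surrogate* is
$$\Psi(x)=[\psi(x-),\psi(x+)].$$
Since $\psi$ is a finite nondecreasing step function, $\Psi$ is the subdifferential of a piecewise linear convex function. In words, the surrogate repeats its previous output $\bar y$ unless the samples contradict it by a margin.

For $x^\star\in\mathcal I$ and $y^\star\in\partial g(x^\star)$ we use the storage function
$$V=d(x^\star)\,|\bar y-y^\star|. \tag{5}$$
It is the area of a rectangle in the $(x,y)$-plane. Unlike a positive definite quadratic form, an area does not single out a ratio between the units of $x$ and $y$. This is why no slope bound appears below.

**Lemma 2 (Dissipation inequality).** *Let $x^\star\in\mathcal I$ and $y^\star\in\partial g(x^\star)$. In every state reached by finitely many updates, and for every pair $(x,y)$ with $y\in\Psi(x)$, the update with $(x,y)$ satisfies*
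$$V^+\le\tfrac12V+(x-x^\star)(y-y^\star). \tag{6}$$

The proof is in Section A.2.3. The supply rate in (6) is nonnegative on the graph of $\partial g$, but it can be negative on the graph of $\Psi$. The lemma says that half of the storage always covers this deficit together with the new storage.

### 4.4 Interconnection

We run one copy of the scheme for each $g_i$, on an interval $\mathcal I_i$. Iteration $k=1,2,\dots$ solves
$$-T^\top y_k\in F(z_k),\qquad y_{k,i}\in\Psi_i(t_i^\top z_k),\quad i=1,\dots,q, \tag{7}$$
and then updates copy $i$ with $(t_i^\top z_k,y_{k,i})$. Problem (7) involves only known quantities and is solvable by Lemma 3 in the appendix. For $F(z)=Pz$ it is a convex quadratic program.

**Theorem 1.** *Let $(z^\star,y^\star)$ solve (2), and suppose that $t_i^\top z^\star\in\mathcal I_i$ for all $i$. Let $V_k$ be the sum of the storage functions (5) for the pairs $(t_i^\top z^\star,y_i^\star)$ after $k$ iterations. Then*
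$$V_k+\|z_k-z^\star\|_P^2\le\tfrac12V_{k-1}\le2^{-k}V_0\qquad\text{for all }k\ge1.$$

*Proof.* By (2), (3) and (7), the supply rates add up to
$$(z_k-z^\star)^\top T^\top(y_k-y^\star)\le-\|z_k-z^\star\|_P^2.$$
Summing (6) over the copies gives the first inequality. The second follows by induction. ∎

The operator $F$ need not be a subdifferential, so the theorem covers variational inequalities as well.

## 5 Structure exploiting algorithms

### 5.1 Convergence rate

We return to $\mathcal H$ and assume that $T$ has full row rank. Any $x\in\mathbb R^q$ can then be written as $x=Tz$, and
$$\big(g_i'(x_i)\big)_{i=1}^q=(TT^\top)^{-1}T\big(\nabla H(z)-Pz\big). \tag{8}$$
One gradient evaluation thus provides one freely placed sample for every copy.

The algorithm first evaluates $\nabla H(z_0)$ and stays at $z_0$ if this vector vanishes. Otherwise it runs the iteration (7), where $\mathcal I_i$ has center $t_i^\top z_0$ and radius
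$$R_i=\|t_i\|_{P^{-1}}\,\|\nabla H(z_0)\|_{P^{-1}}. \tag{9}$$
The constant $L$ is not used.

**Theorem 2 (Universal rate).** *Let $T$ have full row rank. For every $H\in\mathcal H$, the iterate $z_k$ is available after at most $324k$ gradient evaluations, and*
$$\|z_k-z^\star\|_P^2\le q\kappa^2\,2^{-k}\,\|z_0-z^\star\|_P^2.$$
*Consequently, $\hat z_N=z_{\lfloor N/324\rfloor}$ satisfies*
$$\|\hat z_N-z^\star\|_P\le\sqrt{2q}\,\kappa\,\rho_0^N\,\|z_0-z^\star\|_P,\qquad\rho_0=2^{-1/648}<0.999. \tag{10}$$

The proof is in Section A.2.4. By Proposition 1, the cost per digit improves on that of every linear algorithm by a factor of order $\sqrt\kappa$.

**Remark 1.** The constants were chosen for a short proof. As it stands, $\rho_0$ is smaller than $1-1/\sqrt\kappa$ only for $\kappa$ above roughly $9\cdot10^5$. The evaluations within one iteration can be made in parallel, and the rate per iteration is $1/\sqrt2$.

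**Remark 2.** The rank condition is needed only for (8). If the derivatives $h_i'$ can be evaluated directly, one point per component and round, the theorem holds for every $T$, with rounds in place of gradient evaluations.

### 5.2 Robustness

Suppose now that an evaluation at $z$ returns $\nabla H(z)+T^\top w$. The error $w$ satisfies $|w_i|\le\delta_i$, but is otherwise arbitrary and may change between evaluations. Let
$$\gamma=\max\{\|T^\top w\|_{P^{-1}}:|w_i|\le\delta_i\text{ for all }i\}.$$
We use the erroneous readings in (8) and (9) and make one modification. New points $a$ are inserted into $X$ one at a time, and $v(a)$ is defined as the projection of the reading onto
$$\Big[\max_{b\in X,\,b<a}v(b),\ \min_{b\in X,\,b>a}v(b)\Big].$$
The bounds $\delta_i$ need not be known.

**Theorem 3 (Optimal robustness).** *Let $T$ have full row rank. For all $H\in\mathcal H$ and all admissible errors, the modified algorithm satisfies*
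$$\|z_k-z^\star\|_P\le\gamma+\sqrt{2q}\,\kappa\,2^{-k/2}\big(\|z_0-z^\star\|_P+\gamma\big).$$
*No algorithm can guarantee an error below $\gamma$, whatever the number of evaluations.*

The proof is in Section A.2.5. For this error model, the best possible robustness is thus obtained at the same rate $\rho_0$. The trade-off between speed and robustness reported in [12] concerns a different setting, namely white noise and linear algorithms on the unstructured class.

### 5.3 Constraints and nonsmooth objective functions

Theorem 1 needs no smoothness, and constraints can be absorbed into $F$.

**Corollary 1.** *Let $\mathcal K\subseteq[-1,1]^q$ be a known nonempty closed convex set, and let $g(z)=\sum_ig_i(z_i)$ with unknown convex 1-Lipschitz functions $g_i:\mathbb R\to\mathbb R$. For $\varepsilon\in(0,1]$, a point $z\in\mathcal K$ with $g(z)\le\min_{\mathcal K}g+\varepsilon$ can be found with*
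$$324\,\lceil3\log_2(2q/\varepsilon)\rceil$$
*evaluations of a subgradient of $g$. For $\mathcal K=[-1,1]^q$, every deterministic algorithm needs at least $\log_2(q/\varepsilon)$ evaluations.*

The proof is in Section A.2.6. The evaluation points may lie outside $\mathcal K$. Up to a constant factor, an arbitrary known convex coupling therefore costs no more evaluations than no coupling at all.

## 6 Lower bounds

For ill-conditioned data, the rate cannot be substantially better than that of bisection.

**Theorem 4.** *For all data $H_1,T,m,L$ we have $\rho_{\rm opt}\ge\frac12-\frac{2q}\kappa$.*

The proof is in Section A.2.7. Together with Theorem 2, it shows that the supremum of $\rho_{\rm opt}$ over all data with $T$ of full row rank lies in $[\frac12,\rho_0]$.

If the rows of $T$ are dependent, the gradient no longer reveals the individual derivatives $h_i'$. The next result shows that this is a real obstruction.

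**Theorem 5.** *Let $L>m>0$ and $0<\varrho<\frac{\sqrt L-\sqrt m}{\sqrt L+\sqrt m}$. There are constants $c_1,c_2>0$ with the following property. For each $N\ge1$ there are $H_1\succ0$ and $T$, with $q\le c_1N^3$, such that every algorithm started at $z_0=0$ satisfies*
$$\|\hat z_N-z^\star\|_P\ge c_2\,\varrho^N\|z^\star\|_P>0$$
*for some quadratic $H\in\mathcal H$.*

The proof in Section A.2.8 hides the classical chain of Nemirovsky, Yudin and Nesterov [14, 15] in the curvatures of the $h_i$. Since $\varrho$ can be arbitrarily close to one, general $T$ admits no bound like (10) with a universal rate and a prefactor polynomial in $q$ and $\kappa$.

## 7 Conclusions and Outlook

For the structured objective functions of [12] with $T$ of full row rank, a diagonal Hessian of the unknown part removes the condition number from the number of gradient evaluations per digit. Linear algorithms cannot realize this gain. A nonlinear sampling scheme does, because it is dissipative with a storage function that measures area.

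We have not determined the best universal rate within $[\frac12,\rho_0]$, nor whether the factor $\sqrt q$ in (10) is necessary. Practical use would call for smaller constants and for an analysis of inexact solutions of (7). Our construction relies on the ordering of the real line and does not cover block diagonal Hessians.

## A Appendix

### A.1 Standard results

**Lemma 3.** *Let $F$ be maximal monotone and satisfy (3), and let $g_i:\mathbb R\to\mathbb R$ be convex. Then (2) has a solution.*

Indeed, the function $z\mapsto\sum_ig_i(t_i^\top z)$ is finite and convex, with subdifferential $\{T^\top y:y_i\in\partial g_i(t_i^\top z)\}$. The sum of this subdifferential and $F$ is maximal monotone and strongly monotone, and hence has a zero [2, Chapters 23 and 25].

**Lemma 4 (Chebyshev, see [1]).** *Let $\kappa>1$. Every real polynomial $\pi$ of degree at most $n$ with $\pi(0)=1$ satisfies*
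$$\max_{1\le\lambda\le\kappa}|\pi(\lambda)|\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^n.$$

### A.2 Proofs

#### A.2.1 Proof of Proposition 1

Let $\sigma=(L-m)/(\kappa-1)$. By the definition of $\kappa$ there is a vector $u$ with $\|u\|_P=1$ and $\sigma T^\top Tu=Pu$. For $\lambda\in[1,\kappa]$ take
$$h_i(s)=\tfrac12\big(m+\sigma(\lambda-1)\big)s^2-\sigma(t_i^\top u)s.$$
Then $H\in\mathcal H$ and $\nabla H(z)=\big(P+\sigma(\lambda-1)T^\top T\big)z-Pu$, so that $z^\star=u/\lambda$.

Start a linear algorithm at $z_0=0$. By induction, the $j$-th gradient is a polynomial in $\lambda$ of degree at most $j$. Hence $\pi(\lambda)=1-\lambda u^\top P\hat z_N$ has degree at most $N+1$, and $\pi(0)=1$. Moreover,
$$|\pi(\lambda)|=\lambda\,|u^\top P(z^\star-\hat z_N)|\le\|\hat z_N-z^\star\|_P/\|z^\star\|_P.$$
The claim follows from Lemma 4. ∎

#### A.2.2 Proof of Lemma 1

We first show that for every $j\le J$ there is a point $c_j$ with
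$$W_j(c_j)\subseteq X,\qquad |c-c_j|<\tfrac83r_j. \tag{11}$$
This is clear in the initial state. Suppose that at least one update has been made, and fix $j\le J$.

*Existence of a window.* The first update has level $0$, so there is a last update whose level $l$ is at most $j$. It sets the depth to $l+2$. If no update follows it, then $j\le J=l+2$. Otherwise the next update has a level that exceeds $j$ and is at most $l+2$. In both cases $l\le j\le l+2$, so (U2) has sampled a window $W_j$.

*Drift of the center.* Consider the last update that sampled a window $W_j$, and let $c_j$ be the center right after it. By the previous paragraph, all later updates have levels $j+\nu$ with $\nu\ge1$.

For fixed $\nu$, the later updates of level $j+\nu$ give the counter $n_{j+\nu}$ consecutive values. None of these values is congruent to $2^{\nu-1}$ modulo $2^\nu$, since (U3) would then have sampled another window $W_j$. So there are at most $2^\nu-1$ such updates. By the definition of the level, each moves the center by at most $4r_{j+\nu}$. As only finitely many updates have occurred,
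$$|c-c_j|<4r_j\sum_{\nu\ge1}(2^\nu-1)4^{-\nu}=\tfrac83r_j.$$
This proves (11).

Now let $x\in\mathcal I$ and $j=\ell(x)$. Then $|x-c_j|<(4+\frac83)r_j=40\,r_j/6$, so $x$ lies strictly between the extreme points of $W_j(c_j)$. The nearest points of this window strictly to the left and strictly to the right of $x$ are within distance $r_j/6$ of $x$. By (4), this is at most $d(x)/6$. ∎

#### A.2.3 Proof of Lemma 2

Write $u=x-x^\star$, $d_\star=d(x^\star)$ and $d_\star^+=d^+(x^\star)$, so that $V^+=d_\star^+|y-y^\star|$. Since $x^\star\in\mathcal I$, we have $|c^+-x^\star|\le|u|$. By (4) and the Lipschitz property of $d$,
$$r_{J^+}=\tfrac1{16}r_l\le\tfrac1{16}d(c^+)\le\tfrac1{16}(d_\star+|u|).$$
Therefore
$$d_\star^+\le\max\big\{\tfrac1{16}(d_\star+|u|),\ |u|\big\}. \tag{12}$$

If $y=y^\star$, then $V^+=0$ and (6) holds. The construction is symmetric under $(x,y)\mapsto(-x,-y)$, so we may assume $y>y^\star$. We then have to prove
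$$(d_\star^+-u)(y-y^\star)\le\tfrac12d_\star|\bar y-y^\star|. \tag{13}$$

*Case 1: $y>\bar y$.* Since $\underline v$ is right continuous,
$$y\le\psi(x+)\le\max\{\bar y,\underline v(x)\},$$
and thus $\underline v(x)\ge y$. Hence there is an $a\in X$ with $a+d(a)/15\le x$ and $v(a)\ge y>y^\star$. Monotonicity of $\partial g$ gives $a\ge x^\star$. The function $s\mapsto s+d(s)/15$ is increasing, so $u\ge d_\star/15$. Now (12) yields $d_\star^+\le u$, and the left-hand side of (13) is nonpositive.

*Case 2: $y\le\bar y$.* Here $0<y-y^\star\le|\bar y-y^\star|$, so it suffices to show $d_\star^+-u\le d_\star/2$.

By Lemma 1 there is an $a\in X$ with $x^\star-d_\star/6\le a<x^\star$. It satisfies $v(a)\le y^\star<y$ and $d(a)\le\frac76d_\star$. If $a-d(a)/15>x$, then $\psi(x+)\le\overline v(x+)\le v(a)<y$, which contradicts $y\in\Psi(x)$. Hence $x\ge a-d(a)/15$, and
$$u\ge-\big(\tfrac16+\tfrac7{90}\big)d_\star\ge-\tfrac14d_\star.$$
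If $u\ge0$, then (12) gives $d_\star^+-u\le d_\star/16$. If $u<0$, then (12) gives $d_\star^+\le d_\star/4$, and so $d_\star^+-u\le d_\star/2$. ∎

#### A.2.4 Proof of Theorem 2

Let $e_0=\|z_0-z^\star\|_P$, which we may assume to be positive. From $P\preceq\nabla^2H\preceq\kappa P$ we get
$$e_0\le\|\nabla H(z_0)\|_{P^{-1}}\le\kappa e_0.$$
Hence $|t_i^\top(z_0-z^\star)|\le\|t_i\|_{P^{-1}}e_0\le R_i$, and Theorem 1 applies.

Initially $d_i(t_i^\top z^\star)=R_i$ and $\bar y_i=g_i'(t_i^\top z_0)$. Since $g_i'$ is $(L-m)$-Lipschitz, (1) gives
$$V_0\le\sum_{i=1}^qR_i\,(L-m)\|t_i\|_{P^{-1}}\,e_0\le q\kappa(\kappa-1)e_0^2.$$
This proves the bound on $z_k$ for $k\ge1$. For $k=0$ it is trivial.

By (8), the initial windows take 81 gradient evaluations, including the one at $z_0$. For an update, list the new points of each copy and pad the lists to length 324 by repetition. The $j$-th evaluation then samples the $j$-th point of every list. So $z_k$ is known after at most $81+324(k-1)$ evaluations. Finally, (10) follows from $\lfloor N/324\rfloor\ge N/324-1$. ∎

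#### A.2.5 Proof of Theorem 3

*The stored values are exact for a nearby problem.* Consider one copy and drop its index. We claim that $v$ is nondecreasing on $X$ and that $|v(a)-g'(a)|\le\delta$ for all $a\in X$.

Assume that this holds before a point $a$ is inserted. The interval onto which its reading is projected has lower end at most $g'(a)+\delta$ and upper end at least $g'(a)-\delta$. The projected reading therefore remains within $\delta$ of $g'(a)$, and monotonicity is preserved by construction.

Fix $k$, and let $X$ be the set of points sampled before $z_k$ is computed. Define $\phi(s)$ as the projection of $g'(s)$ onto
$$\Big[\max_{b\in X,\,b\le s}v(b),\ \min_{b\in X,\,b\ge s}v(b)\Big].$$
As the median of three nondecreasing functions, $\phi$ is nondecreasing. It equals $v$ on $X$, and $|\phi-g'|\le\delta$ by the argument just given. Its primitive $\tilde g$ is convex and satisfies $v(a)\in\partial\tilde g(a)$ for $a\in X$. Since $g'$ is continuous, also $\partial\tilde g(s)\subseteq[g'(s)-\delta,g'(s)+\delta]$ for all $s$. Up to $z_k$, the run is thus an error-free run for the functions $\tilde g_i$.

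*Error bound.* Let $(\tilde z,\tilde y)$ solve (2) for the $\tilde g_i$. Then $\nabla H(\tilde z)=-T^\top w$ for some admissible $w$, and hence $\|\tilde z-z^\star\|_P\le\gamma$.

Let $e_0=\|z_0-z^\star\|_P$, and let $G\le\kappa e_0+\gamma$ be the $P^{-1}$-norm of the first reading. This reading is a subgradient at $z_0$ of $\frac12\|z\|_P^2+\sum_i\tilde g_i(t_i^\top z)$, so $\|z_0-\tilde z\|_P\le G$. If $G=0$, then $z_k=z_0=\tilde z$ and we are done. Otherwise $t_i^\top\tilde z\in\mathcal I_i$, and in the initial state
$$|\bar y_i-\tilde y_i|\le(L-m)\|t_i\|_{P^{-1}}(e_0+\gamma)+2\delta_i.$$
Using (1) and $\delta_i\|t_i\|_{P^{-1}}\le\gamma$, we obtain
$$V_0\le qG\big((\kappa-1)(e_0+\gamma)+2\gamma\big)\le2q\kappa^2(e_0+\gamma)^2.$$
Theorem 1 bounds $\|z_k-\tilde z\|_P$, and the triangle inequality gives the claim.

*Optimality.* Let $w$ attain the maximum defining $\gamma$, and consider the two objective functions given by $h_i(s)=\frac m2s^2\pm w_is$. For both, $Pz$ is an admissible reading at every $z$. Their minimizers $\mp P^{-1}T^\top w$ are $2\gamma$ apart in the norm $\|\cdot\|_P$. ∎

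#### A.2.6 Proof of Corollary 1

Let $\mu=\varepsilon/q$. Apply Theorem 1 with $T=I$, $P=\mu I$ and $\mathcal I_i=[-1,1]$, and let $F(z)$ be the sum of $\mu z$ and the normal cone of $\mathcal K$ at $z$. Then $z_k\in\mathcal K$, and $z^\star$ minimizes $g+\frac\mu2\|\cdot\|^2$ over $\mathcal K$. In particular, $g(z^\star)\le\min_{\mathcal K}g+\varepsilon/2$.

All subgradients of the $g_i$ lie in $[-1,1]$, so $V_0\le2q$. Hence
$$|g(z_k)-g(z^\star)|^2\le q\|z_k-z^\star\|^2\le2q^3\,2^{-k}/\varepsilon,$$
which is at most $\varepsilon^2/4$ for $k\ge3\log_2(2q/\varepsilon)$.

For the lower bound take $g_i(s)=|s-\xi_i|$. Answer each evaluation so that the longer part of the open interval of possible values of $\xi_i$ remains. After $N$ evaluations each interval has length at least $2^{1-N}$. For any output, the supremum of the error over the remaining $\xi$ is therefore at least $q2^{-N}$. ∎

#### A.2.7 Proof of Theorem 4

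Choose $i$ so that $\tau=\|t_i\|_{P^{-1}}^2$ is maximal, and set $\kappa_1=1+(L-m)\tau$. Bounding the largest eigenvalue of $TP^{-1}T^\top$ by its trace gives $\kappa-1\le q(\kappa_1-1)$, and so $\kappa_1\ge\kappa/q$. It thus suffices to prove $\rho_{\rm opt}\ge\theta$ whenever $0<\theta<\frac12-\frac2{\kappa_1}$.

*Reduction to one dimension.* Let $z_0=0$ and $g_j=0$ for $j\ne i$. The function $G(s)=s+\tau g_i'(s)$ can be any $\mathcal C^1$ function with $1\le G'\le\kappa_1$, and a gradient evaluation reveals one of its values. The zero of $G$ is $x^\star=t_i^\top z^\star$, and $z^\star=P^{-1}t_ix^\star/\tau$. For $x^\star\neq0$, the Cauchy–Schwarz inequality gives
$$\frac{\|\hat z_N-z^\star\|_P}{\|z^\star\|_P}\ge\frac{|t_i^\top\hat z_N-x^\star|}{|x^\star|}. \tag{14}$$

*Construction of $G$.* Any two points in the plane whose connecting slope lies in $[1,\kappa_1)$ can be joined by a $\mathcal C^1$ graph with slopes in $[1,\kappa_1]$ and slope one at both ends. We use such pieces to maintain an interval $E_n$ of length $\theta^n$ with the following properties:

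- $G$ is fixed outside the interior of $E_n$.
- The interior of $E_n$ contains none of the first $n$ evaluation points.
- At the left and right end of $E_n$, the function $G$ has slope one and the values $\mp\theta^n/(1-\theta)$.

Start with $E_0=[0,1]$ and slope one outside $E_0$. Given the next evaluation point, pick an open half of $E_n$ that does not contain it, and let $E_{n+1}$ be concentric with this half. Both components of $E_n\setminus E_{n+1}$ have lengths between $(1-2\theta)\theta^n/4$ and $\theta^n$, and on each of them $G$ has to rise by $\theta^n$. The connecting slopes lie in $[1,4/(1-2\theta)]\subset[1,\kappa_1)$, so both pieces can be filled in.

After $N$ evaluations, carry out one more step with either half. Then complete $G$ on $E_{N+1}$, where the connecting slope is $2/(1-\theta)<4<\kappa_1$. The two resulting functions give the same $N$ answers. Their zeros lie in $(0,1)$ and are at least $(\frac12-\theta)\theta^N$ apart. For one of them, (14) is at least $(1-2\theta)\theta^N/4$. Since $N$ is arbitrary, no rate below $\theta$ is achievable. ∎

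#### A.2.8 Proof of Theorem 5

*The data.* The assumption on $\varrho$ means that $\varrho+\varrho^{-1}>2(L+m)/(L-m)$. We can therefore fix $\tau\in(0,1)$ such that
$$\beta=\tfrac12\tau(L-m),\qquad\alpha=\beta(\varrho+\varrho^{-1})$$
satisfy $\alpha>L+m$. Let $n=N+1$ and $B=\lceil n/(1-\tau)\rceil$, and write $z=(z^1,\dots,z^n)$ with $z^j\in\mathbb R^B$. The rows of $T$ are the $q=2NB^2$ linear forms
$$\frac{z_a^j\mp z_b^{j+1}}{\sqrt{2B}},\qquad1\le j<n,\quad1\le a,b\le B.$$
Then $T^\top T=\mathrm{blkdiag}(I,2I,\dots,2I,I)$.

Set $\alpha_j=\alpha$ for $j<n$ and $\alpha_n=\beta/\varrho$, which exceeds $\alpha/2$. The matrix
$$H_1=\mathrm{blkdiag}(\alpha_1I,\dots,\alpha_nI)-\tfrac{L+m}2T^\top T$$
is positive definite, and $mI\preceq P\preceq\alpha I$.

*The objective functions.* Let $v^j\in[-1,1]^B$ satisfy $\|v^j\|^2=\tau B$, and put $u^j=v^j/\|v^j\|$. To the two rows with indices $(j,a,b)$ assign quadratics with the curvatures
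$$\tfrac{L+m}2\pm\tfrac{L-m}2v_a^jv_b^{j+1}\in[m,L],$$
where the upper signs belong together. Since $T$ has full column rank, any linear term of $H$ can be produced by linear terms of the $h_i$. With $\zeta_j=(u^j)^\top z^j$, the class $\mathcal H$ thus contains
$$H(z)=\tfrac12\sum_{j=1}^n\alpha_j\|z^j\|^2-\beta\sum_{j=1}^{n-1}\zeta_j\zeta_{j+1}-\beta\zeta_1.$$
Setting $\zeta_0=1$ and $\zeta_{n+1}=0$, the $j$-th block of its gradient is
$$\alpha_jz^j-\beta(\zeta_{j-1}+\zeta_{j+1})u^j. \tag{15}$$
Substitution shows that the blocks of the minimizer are $\varrho^ju^j$.

*The adversary.* Regard $\hat z_N$ as the $n$-th evaluation point. When the $k$-th point is announced, choose $v^k$ orthogonal to the $k$-th blocks of the first $k$ points. This is possible: the intersection of $[-1,1]^B$ with a subspace of codimension at most $n$ has a vertex, and at least $B-n\ge\tau B$ entries of a vertex equal $\pm1$. Scaling the vertex down gives the required norm.

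At the $k$-th point we then have $\zeta_j=0$ for all $j\ge k$. By (15), the gradient there is determined by $u^1,\dots,u^k$. It can therefore be returned at once, and it agrees with the final function $H$.

Finally, $\zeta_n=0$ at $\hat z_N$, so $\|\hat z_N-z^\star\|\ge\varrho^{N+1}$, while $\|z^\star\|\le\varrho/\sqrt{1-\varrho^2}$. The claim follows with $c_2=\sqrt{(1-\varrho^2)m/\alpha}$. ∎
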